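# Autonomous Nonlinear Feedback and the Fixed Spectrum of a Continuous-Time Multi-Channel Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable fixed eigenvalue of a multi-channel linear system defeats every linear time-invariant decentralized controller. This paper determines, for continuous-time systems, what changes when linearity is dropped and time invariance is kept. A continuous, finite-dimensional, autonomous decentralized controller can make the whole closed loop asymptotically stable if and only if the quotient fixed eigenvalues have negative real parts and zero is not a fixed eigenvalue. In that case a globally Lipschitz controller gives global exponential stability.

For a jointly controllable, jointly observable system with a strongly connected neighbor graph, this yields the exact condition on the positive dimensions of the sub-states which the agents share. The condition involves only the eigenvalue zero. If the system matrix is nonsingular, one scalar signal per agent permits any convergence rate, although linear controllers may have to share as many signals as the process has states. An application to set-point control is included.

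**Index Terms:** Multi-channel linear systems, fixed eigenvalues, nonlinear feedback, message dimension.

## I. Introduction

Liu, Wang, Fullmer, and Morse [1] showed that agents can overcome the fixed eigenvalues of a linear process by sharing enough components of their controller states. Their bound on the number of components is derived for linear time-invariant controllers. This paper asks how much of that requirement is due to linearity and how much to time invariance.

The process is the $m$-channel system

$$\dot x=Ax+\sum_{i=1}^m B_iu_i,\qquad y_i=C_ix,\qquad i\in\mathbf m=\{1,\dots,m\},\tag{1}$$

where $x\in\mathbb R^n$. Agent $i$ reads $y_i$ and sets $u_i$. An *autonomous decentralized controller* is a collection of systems

$$\dot z_i=f_i(z_i,y_i),\qquad u_i=g_i(z_i,y_i),\qquad z_i\in\mathbb R^{k_i},\tag{2}$$

in which $f_i$ and $g_i$ are continuous and vanish at the origin. The closed loop is written $\dot Z=\Phi(Z)$, where $Z=\text{column}\{x,z_1,\dots,z_m\}$.

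The controller *stabilizes* (1) if $Z=0$ is locally asymptotically stable. When solutions are not unique, this refers to all of them. The controller *achieves rate* $\alpha>0$ if there is a constant $K$ such that every solution satisfies

$$|Z(t)|\le Ke^{-\alpha t}|Z(0)|,\qquad t\ge0.\tag{3}$$

### A. The Problem

*Autonomous Stabilization Problem:* Characterize the systems (1) which some controller (2) stabilizes. If each agent $i$ may also broadcast an $n_i$-dimensional sub-state over a given graph, determine which dimensions $n_i$ make stabilization possible.

The controller states must converge too, and they cannot be initialized by the designer. One therefore cannot simply take a periodic control law and generate its time dependence with an oscillator.

### B. Summary

Theorem 1 in §II answers the first question. Besides the obstruction faced by time-varying controllers, there is exactly one more: a fixed eigenvalue at zero. Necessity follows from a degree argument. Sufficiency is proved in §III, where the agents signal through the process by amplitude modulation, using carriers generated by the motion of the messages themselves. A constant message generates no carrier, which explains the role of zero.

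Theorem 2 in §IV answers the second question for jointly controllable, jointly observable systems, strongly connected graphs, and $n_i\ge1$. An example shows that a bank of integrators can require arbitrarily more shared signals than a bank of exponentially unstable modes. Set-point control is treated in §V.

### C. Background

Fixed eigenvalues were introduced by Wang and Davison [2] and characterized by Anderson and Clements [3]. The transfer graph is due to Corfmat and Morse [4]. Park and Sahai [5] interpret the rank test of [3] as a cut bound on linear time-invariant communication. The extended system used in §IV comes from [1], where the tightness of the dimension bound is left open. The recent design in [6] is linear and exchanges full state estimates.

Anderson and Moore [7] found that time-varying feedback can remove fixed eigenvalues, and vibrational control was used for this purpose in [8]. The closest earlier result is that of Gong and Aldeen [9]: when nonlinear *time-varying* controllers are allowed, the only obstructions are the unstable quotient fixed eigenvalues. The continuous autonomous class lies between the classes of [2] and [9]. To our knowledge it has not been characterized, and its stabilizability condition turns out to differ from both.

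Several ingredients are borrowed. Signaling through the process goes back at least to [10]. The degree argument is of the kind underlying Brockett's condition [11], [12]. Envelope detection is standard in radio, and sinusoids of a logarithm appear, together with time-periodic dither, in extremum seeking [13]. The form of the answer was suggested by the Bebutov–Kakutani theorem [14], according to which equilibria are the only obstruction to representing a compact flow by one scalar signal. That theorem is not used in the proofs.

## II. Autonomous Decentralized Control

This section states the main result and proves its negative part.

### A. Fixed Spectra

The *fixed spectrum* $\Lambda_{\rm fixed}$ consists of the numbers which are eigenvalues of $A+\sum_iB_iF_iC_i$ for all real matrices $F_i$. For $\mathbf s\subset\mathbf m$, possibly empty or equal to $\mathbf m$, let

$$M_{\mathbf s}(\lambda)=\begin{bmatrix}A-\lambda I&B_{\mathbf m-\mathbf s}\\ C_{\mathbf s}&0\end{bmatrix},$$

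where a set used as a subscript collects the corresponding $B_i$ or $C_i$. Three known facts will be used.

- **F1** [3]. $\lambda\in\Lambda_{\rm fixed}$ if and only if $\operatorname{rank}M_{\mathbf s}(\lambda)<n$ for some $\mathbf s$.
- **F2** [2]. A linear time-invariant decentralized controller can place the closed-loop spectrum in $\operatorname{Re}\lambda<-\alpha$ if and only if $\Lambda_{\rm fixed}$ lies there.
- **F3** [12]. If the origin is locally asymptotically stable for a continuous vector field, then the field has Brouwer degree $\pm1$ on small balls about the origin.

The *transfer graph* has an arc from $j$ to $i$ when $C_i(sI-A)^{-1}B_j\ne0$. Merge the channels in each of its strongly connected components. The fixed spectrum of the merged system is the *quotient fixed spectrum* $\Lambda_{\rm quot}$.

By F1, $\lambda\in\Lambda_{\rm quot}$ exactly when $\operatorname{rank}M_{\mathbf s}(\lambda)<n$ for some union $\mathbf s$ of components. In particular, $\Lambda_{\rm quot}$ is empty if (1) is jointly controllable and jointly observable and its transfer graph is strongly connected.

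### B. Stabilizability

**Theorem 1.**

*(a) If an autonomous decentralized controller stabilizes (1), then $0\notin\Lambda_{\rm fixed}$ and $\Lambda_{\rm quot}$ lies in $\operatorname{Re}\lambda<0$.*

*(b) Let $\alpha>0$. If $0\notin\Lambda_{\rm fixed}$ and $\Lambda_{\rm quot}$ lies in $\operatorname{Re}\lambda<-\alpha$, then a globally Lipschitz autonomous decentralized controller achieves rate $\alpha$.*

One cannot ask for continuously differentiable controllers in (b). By linearization and F2, they cannot stabilize a system with a fixed eigenvalue in the open right half-plane. For real eigenvalues a wider class is excluded, which contains all continuous piecewise linear controllers with finitely many pieces.

**Proposition 1.** *Suppose the $f_i$ and $g_i$ are locally Lipschitz and have one-sided derivatives at the origin in every direction. If (3) holds for all small $Z(0)$, then every real $\lambda\in\Lambda_{\rm fixed}$ satisfies $\lambda\le-\alpha$.*

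This explains why the controllers of §III contain a function which oscillates infinitely often near the origin.

### C. Analysis

**Lemma 1.** *Suppose $0\in\Lambda_{\rm fixed}$. For any controller (2), the degree of $\Phi$ is zero on every ball on whose boundary $\Phi$ does not vanish.*

**Proof of Lemma 1:** Degree is unchanged by small uniform perturbations, so the $f_i$ and $g_i$ may be replaced by polynomials. By F1 there is a set $\mathbf s$ for which the image $\mathcal V$ of $M_{\mathbf s}(0)$ has dimension less than $n$. Put $\xi=Ax+B_{\mathbf m-\mathbf s}u_{\mathbf m-\mathbf s}$, so that $(\xi,y_{\mathbf s})\in\mathcal V$. The components of $\Phi$ belonging to $x$ and to the $z_i$ with $i\in\mathbf s$ are

$$\xi+\sum_{i\in\mathbf s}B_ig_i(z_i,y_i)\qquad\text{and}\qquad f_i(z_i,y_i),\quad i\in\mathbf s.$$

These are the values of a polynomial map from $\mathcal V\times\prod_{i\in\mathbf s}\mathbb R^{k_i}$ into $\mathbb R^n\times\prod_{i\in\mathbf s}\mathbb R^{k_i}$, a space of larger dimension. The image of $\Phi$ therefore has measure zero. A map of nonzero degree would cover a neighborhood of the origin. ∎

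**Proof of Theorem 1(a):** Lemma 1 and F3 give $0\notin\Lambda_{\rm fixed}$. The other assertion is essentially in [9], and a proof for the present definitions follows.

Number the components $1,\dots,\bar m$ so that no arc leads from a later component to an earlier one. Let $\hat B_k,\hat C_k$ be the merged matrices. Let $\mathcal R_k$ be the smallest $A$-invariant subspace containing the images of the $\hat B_l$ with $l\ge k$. Let $\mathcal S_k$ be the largest $A$-invariant subspace of $\mathcal R_k\cap\ker\hat C_k$. Since $\hat C_l\mathcal R_k=0$ for $l<k$, there is a chain

$$\mathbb R^n=\mathcal S_0\supset\mathcal R_1\supset\mathcal S_1\supset\cdots\supset\mathcal S_{\bar m}\supset\mathcal R_{\bar m+1}=0,$$

and it is invariant under every matrix $A+\sum_k\hat B_kF_k\hat C_k$.

On $\mathcal R_k/\mathcal S_k$ this matrix induces output feedback $F_k$ around a controllable and observable system, which has no fixed eigenvalues. On $\mathcal S_k/\mathcal R_{k+1}$ it induces the same map as $A$. Hence each $\lambda\in\Lambda_{\rm quot}$ is an eigenvalue of $A$ on some $\mathcal S_k/\mathcal R_{k+1}$.

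Consider the subspace on which $x\in\mathcal S_k$ and $z_i=0$ for all agents in the first $k$ components. The field $\Phi$ maps it into itself, so each of its points starts a solution which remains in it. Along such a solution, $x$ modulo $\mathcal R_{k+1}$ obeys the unforced linear dynamics. Asymptotic stability therefore requires $\operatorname{Re}\lambda<0$. ∎

**Proof of Proposition 1:** As $\varepsilon\downarrow0$, the maps $f_i(\varepsilon\,\cdot)/\varepsilon$ and $g_i(\varepsilon\,\cdot)/\varepsilon$ converge uniformly on compact sets to positively homogeneous Lipschitz maps $f_i^0$ and $g_i^0$. The corresponding closed-loop field $\Phi_0$ is the limit of $\Phi(\varepsilon\,\cdot)/\varepsilon$, so its solutions satisfy (3).

Let $\lambda\in\Lambda_{\rm fixed}$ be real. The map $\Phi_0-\lambda I$ is the closed-loop field of the process with matrix $A-\lambda I$ and the controller $(f_i^0-\lambda z_i,\,g_i^0)$. By Lemma 1 it cannot have nonzero degree on the unit ball. But $\Phi_0-\mu I$ has degree $\pm1$ for large $\mu$. Homotopy invariance gives $\mu\ge\lambda$ and a unit vector $Z$ with $\Phi_0(Z)=\mu Z$. Then $e^{\mu t}Z$ is a solution, so $\lambda\le\mu\le-\alpha$. ∎

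## III. Signaling Without a Clock

This section proves Theorem 1(b), whose hypotheses are assumed throughout. A linear controller is first designed as if the agents had extra links which block constant signals. The links are then emulated through the process. Write $P(s)$ for the transfer matrix of (1) from the stacked input $u$ to the stacked output $y$.

### A. Virtual Links

Fix $a>\alpha$. For each arc from $j$ to $i\ne j$ in the transfer graph, introduce $n$ scalar links with sender $j$ and receiver $i$. Label all the links $\ell=1,\dots,J$. Link $\ell$ has input $v_\ell$, output $o_\ell$, and dynamics

$$\Big(\frac d{dt}+a\Big)^3\zeta_\ell=v_\ell,\qquad b_\ell=\dot\zeta_\ell,\qquad \dot o_\ell=-ao_\ell+\dot b_\ell.\tag{4}$$

Its state is $(\zeta_\ell,b_\ell,\dot b_\ell,o_\ell)$ and its transfer function is $s^2/(s+a)^4$.

**Lemma 2.** *The $m$-channel system consisting of (1) and the links has no fixed eigenvalue with $\operatorname{Re}\lambda\ge-\alpha$.*

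**Proof of Lemma 2:** Fix such a $\lambda$ and a set $\mathbf s$. The pencil in F1 is the direct sum of $M_{\mathbf s}(\lambda)$ and one pencil per link. Since $\lambda\ne-a$, each link contributes rank at least four. It contributes five if $\lambda\ne0$ and it enters $\mathbf s$ from outside. The total must be shown to be at least $n+4J$.

If $\lambda\ne0$ and an arc enters $\mathbf s$ from outside, the $n$ links on that arc suffice. If no arc enters $\mathbf s$, then $\mathbf s$ is a union of components, and $\operatorname{rank}M_{\mathbf s}(\lambda)\ge n$ because $\lambda\notin\Lambda_{\rm quot}$. If $\lambda=0$, the same inequality holds because $0\notin\Lambda_{\rm fixed}$. ∎

By F2, choose a linear decentralized controller for this system with closed-loop spectrum in $\operatorname{Re}\lambda<-\alpha$. If $J=0$ the proof is finished, so suppose $J\ge1$.

Insert the filter $(1+\varepsilon s)^{-n}$ before each process input. As $\varepsilon\downarrow0$, the added eigenvalues are $(-1+o(1))/\varepsilon$ and the others tend to their former values. Fix $\varepsilon$ so small that all remain in $\operatorname{Re}\lambda<-\alpha$. Let $X$ be the state of the resulting loop.

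If a signal $d$ is added to $u$ after these filters, and $e_\ell$ is added to $\dot o_\ell$, the loop becomes

$$\dot X=A_cX+Dd+Ee.\tag{5}$$

Two properties of (5) will be needed. First, $b_\ell$, $\dot b_\ell$, and $\ddot b_\ell$ are fixed linear functions of $X$, whatever $d$ and $e$ may be. Second, the transfer matrices from $d$ and $e$ to $y$ satisfy

$$T_d=P+O(s^{-n-2}),\qquad T_e=O(s^{-n-1})\qquad\text{as }s\to\infty.\tag{6}$$

Indeed $y=P(d+Q_1y+Q_2e)$, where $P=O(s^{-1})$ and, because of the inserted filters, $Q_1,Q_2=O(s^{-n})$.

### B. Modulation and Detection

The sender can implement $\zeta_\ell,b_\ell,\dot b_\ell$, and the receiver can implement $o_\ell$. Only the term $\dot b_\ell$ in the last equation of (4) violates decentralization. Its positive and negative parts will be sent on separate carriers.

Link $\ell$ is given carriers $2\ell-1$ and $2\ell$, with messages $\sigma_{2\ell-1}=b_\ell$ and $\sigma_{2\ell}=-b_\ell$. Each carrier $k$ lies on an arc of the transfer graph. So there are a vector $p_k$ supported on its sender's inputs, a vector $q_k$ supported on its receiver's outputs, and an integer $1\le\delta_k\le n$ such that

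$$q_k'P(s)p_k=s^{-\delta_k}+O(s^{-\delta_k-1}).\tag{7}$$

The design has two parameters, $\eta\in(0,1)$ and $N\ge\max\{1,2\alpha\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with compact support in $(0,\infty)$, and equal to one on $[\eta,1/\eta]$. Put $\omega_k=N^{3k}$ and define

$$\kappa_k=\dot\sigma_k\,\chi\big(\dot\sigma_k/|\sigma_k|\big),\qquad \rho_k=\kappa_k\sin\big(\omega_k\log|\sigma_k|\big).\tag{8}$$

Every product containing such a cutoff factor is taken to be zero when $\sigma_k=0$. Note that $0\le\kappa_k\le|\dot\sigma_k|$.

Next define the high-pass, low-pass, and band-pass filters

$$H_k=\frac{s}{s+\omega_k/N},\qquad L_k=\frac{N\omega_k}{s+N\omega_k},\qquad \Pi_k=(H_kL_k)^\nu,$$

where $\nu=n(6J+1)+1$. The senders inject $d$, and the receivers form $\hat\rho_k$, according to

$$d=\sum_{k=1}^{2J}p_k\Pi_k\rho_k,\qquad \hat\rho_k=s^{\delta_k}\Pi_k\,q_k'y.\tag{9}$$

These filters are strictly proper and are given minimal realizations. Finally, the last equation of (4) is replaced by

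$$\dot o_\ell=-ao_\ell+\tfrac\pi2\big(|\hat\rho_{2\ell-1}|-|\hat\rho_{2\ell}|\big).\tag{10}$$

The controller now has the form (2). The closed-loop state $Z$ consists of $X$ and the states of the filters in (9). Equation (5) holds with

$$e_\ell=\tfrac\pi2\big(|\hat\rho_{2\ell-1}|-|\hat\rho_{2\ell}|\big)-\dot b_\ell.\tag{11}$$

The controller is globally Lipschitz. To see this, regard $\rho_k$ as a function of $(\sigma_k,\dot\sigma_k)\in\mathbb R^2$. It is continuous, and it is smooth away from the origin. With $\tau=\dot\sigma_k/|\sigma_k|$, its partial derivatives are bounded by

$$\chi(\tau)+|\tau\chi'(\tau)|+\tau^2|\chi'(\tau)|+\omega_k|\tau|\chi(\tau).$$

Its Lipschitz constant is thus at most $\omega_k$ times a constant depending only on $\chi$.

### C. Analysis

Fix a solution and a horizon $T$, and put $\|f\|=\sup_{0\le t\le T}e^{\alpha t}|f(t)|$. Call a proper rational function or matrix $G$ *stable* if its poles lie in $\operatorname{Re}s<-\alpha$. If $g$ is the impulse response of its strictly proper part, put

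$$\|G\|_1=|G(\infty)|+\int_0^\infty e^{\alpha t}|g(t)|\,dt.$$

This norm is submultiplicative, and the zero-state response satisfies $\|Gf\|\le\|G\|_1\|f\|$. The norms of $L_k$ and $1-H_k$ are at most two. Those of $H_k$ and $1-L_k$ are at most three.

Below, $c$ denotes constants independent of $\eta$ and $N$. Constants $c_\eta$ may depend on $\eta$, and constants $K$ may depend on both. None depends on $T$ or on the solution. A transfer function is *fixed* if it is independent of $\eta$ and $N$. A signal $f$ is *negligible* if, for all large $N$,

$$\|f\|\le c_\eta N^{-1}\|X\|+K|Z(0)|.$$

Free responses of (5) and of the filters in (9) are negligible, and they remain so after passing through these filters.

The first lemma separates the carriers from one another and from the control signals.

**Lemma 3.** *Let $G$ be fixed, stable, and strictly proper. Then $\|\Pi_k\|_1\le c$ and $\|G\Pi_k\|_1\le c/N$. Moreover $\|s^\delta\Pi_k\Pi_l\|_1\le c/N$ for $k\ne l$ and integers $0\le\delta\le n$.*

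**Proof of Lemma 3:** The first bound is immediate. The second follows from $GH_k=(N/\omega_k)(sG)(1-H_k)$. For the third, suppose $k>l$. The identities

$$H_kL_l=\frac{N^2\omega_l}{\omega_k}(1-H_k)(1-L_l),\qquad sL_k=N\omega_k(1-L_k)$$

give $\|H_kL_l\|_1\le6/N$ and $\|sL_k\|_1\le3N^{6J+1}$. Hence

$$s^\delta\Pi_k\Pi_l=(H_kL_l)^\nu(sL_k)^\delta L_k^{\nu-\delta}H_l^\nu$$

has norm at most $cN^{-\nu+n(6J+1)}=c/N$. ∎

The next lemma says that each modulated signal passes through its own band, and that rectification recovers its amplitude on average.

**Lemma 4.** *The signal $\Pi_k^2\rho_k-\rho_k$ is negligible. So is $G(\frac\pi2|\rho_k|-\kappa_k)$ for every fixed, stable, strictly proper $G$.*

**Proof of Lemma 4:** Drop the index $k$ and put $\theta=\omega\log|\sigma|$. For a periodic, continuously differentiable function $\psi$, let

$$h=\sigma\,\chi(\dot\sigma/|\sigma|),\qquad W=h\,\psi(\theta).$$

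As in §III-B, both are Lipschitz functions of $(\sigma,\dot\sigma)$, and the Lipschitz constant of $h$ is at most $c_\eta$. So $W$ is absolutely continuous in time. Where $\sigma\ne0$ one has $h\dot\theta=\omega\kappa$. On the set where $\sigma=0$, both $W$ and $\kappa$ vanish, and $\dot W=0$ almost everywhere. Consequently, almost everywhere,

$$\omega\kappa\psi'(\theta)=\dot W-U,\qquad |W|+|U|\le c_\eta|X|,$$

where $U=\dot h\psi(\theta)$ if $\sigma\ne0$ and $U=0$ otherwise.

For any stable, strictly proper $G$, fixed or not, integration by parts gives $G\dot W=(sG)W-g(t)W(0)$. Therefore

$$\|G(\kappa\psi'(\theta))\|\le\frac{c_\eta}{\omega}\big(\|sG\|_1+\|G\|_1\big)\|X\|+K|Z(0)|.\tag{12}$$

The function $\frac\pi2|\sin|-1$ has mean zero and thus a periodic primitive. Taking this primitive as $\psi$ proves the second assertion.

Now take $\psi=-\cos$ and $G=1-H$. Since $sG=(\omega/N)H$, (12) shows that $(1-H)\rho$ is negligible. The signal

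$$(1-L)\rho=\frac1{N\omega}L\dot\rho+\rho(0)e^{-N\omega t}$$

is also negligible, because $|\dot\rho|\le c_\eta\omega|X|$ almost everywhere. The first assertion follows from

$$1-\Pi^2=\Big(\sum_{j=0}^{2\nu-1}(HL)^j\Big)\big((1-H)+H(1-L)\big).\qquad∎$$

It remains to bound the part of the message discarded by the cutoff, namely

$$\gamma_\ell=\dot b_\ell-\kappa_{2\ell-1}+\kappa_{2\ell}=\dot b_\ell-\dot b_\ell\,\chi\big(|\dot b_\ell/b_\ell|\big).$$

**Lemma 5.** *If $G$ is fixed, stable, and strictly proper, then $\|G\gamma_\ell\|\le c\sqrt\eta\,\|X\|$.*

**Proof of Lemma 5:** Drop the index $\ell$. Let $I=[t_0,t_1]\subset[0,T]$ have length at most one. On $I$, each of $|b|,|\dot b|,|\ddot b|$ is at most $R=c\|X\|e^{-\alpha t_0}$. If $\gamma\ne0$, then $|\dot b|<\eta|b|$ or $|b|<\eta|\dot b|$. Hence

$$|\gamma|\le\eta R+|\dot b|\,\mathbf 1_{\{|b|<\eta R\}}.$$

Let $\tilde b$ be $b$ clipped to $[-\eta R,\eta R]$. Integration by parts gives

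$$\int_I\dot b^2\,\mathbf 1_{\{|b|<\eta R\}}\,dt=\int_I\dot b\,\dot{\tilde b}\,dt=\big[\dot b\,\tilde b\big]_{t_0}^{t_1}-\int_I\ddot b\,\tilde b\,dt\le3\eta R^2.$$

By the Cauchy–Schwarz inequality, $\int_I|\gamma|\,dt\le3\sqrt\eta\,R$.

There is a number $\alpha'>\alpha$ with $|g(t)|\le ce^{-\alpha't}$. Splitting the convolution into intervals of length at most one gives

$$|(G\gamma)(t)|\le c\sqrt\eta\,\|X\|\sum_{j\ge0}e^{-\alpha'j}e^{-\alpha(t-j-1)}\le c\sqrt\eta\,\|X\|e^{-\alpha t}.\qquad∎$$

**Proof of Theorem 1(b):** We first show that each $\hat\rho_k-\rho_k$ is negligible. Put $G_{kl}=q_k'T_dp_l$. Apart from free responses, (5) and (9) give

$$\hat\rho_k=\Pi_k^2\rho_k+(s^{\delta_k}G_{kk}-1)\Pi_k^2\rho_k+\sum_{l\ne k}G_{kl}\,s^{\delta_k}\Pi_k\Pi_l\,\rho_l+(s^{\delta_k}q_k'T_e)\Pi_k\,e.$$

By (6) and (7), the functions $s^{\delta_k}G_{kk}-1$ and $s^{\delta_k}q_k'T_e$ are strictly proper. They and the $G_{kl}$ are fixed and stable.

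Let $\beta=\max_k\|\hat\rho_k-\rho_k\|$, which is finite because $T$ is. By (8) and (11), $\|\rho_l\|\le c\|X\|$ and $\|e\|\le c(\|X\|+\beta)$. Lemmas 3 and 4 now give

$$\beta\le cN^{-1}\beta+c_\eta N^{-1}\|X\|+K|Z(0)|.$$

For large $N$ the first term on the right can be absorbed, which proves the claim.

Next consider

$$X=e^{A_ct}X(0)+(sI-A_c)^{-1}(Dd+Ee).$$

The contribution of $d$ is negligible by Lemma 3. By (11), $e_\ell=\phi_{2\ell-1}-\phi_{2\ell}-\gamma_\ell$, where

$$\phi_k=\tfrac\pi2\big(|\hat\rho_k|-|\rho_k|\big)+\big(\tfrac\pi2|\rho_k|-\kappa_k\big).$$

The contribution of $\phi_k$ is negligible by the claim and Lemma 4. That of $\gamma_\ell$ is bounded by Lemma 5. Thus

$$\|X\|\le\big(c\sqrt\eta+c_\eta/N\big)\|X\|+K|Z(0)|.$$

Choose $\eta$ with $c\sqrt\eta\le1/4$, and then a sufficiently large $N$ with $c_\eta/N\le1/4$. It follows that $\|X\|\le2K|Z(0)|$ for every $T$. The remaining components of $Z$ are states of stable filters whose inputs are bounded by $c|X|$. Hence (3) holds. ∎

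**Remark 1.** The same controller handles constant forcing. Suppose a constant vector is added to $\dot x$, and let $X_*$ be the resulting equilibrium of the linear loop with virtual links. At $X_*$ one has $b_\ell=\dot b_\ell=0$. Set the transmitting filters in (9) to zero and the receiving filters to their steady states. The latter have zero output, since $\Pi_k(0)=0$. This defines an equilibrium $Z_*$ of the nonlinear loop.

The arguments $b_\ell,\dot b_\ell,\hat\rho_k$ of the nonlinearities are linear functions of $Z$ which vanish at $Z_*$. Therefore $Z-Z_*$ satisfies the unforced equations and converges to zero at rate $\alpha$.

## IV. The Dimensions of the Shared Sub-States

We now return to the setting of [1]. The neighbor graph $\mathbb N$ has an arc from $j$ to $i$ when $j\in\mathcal N_i$, where $\mathcal N_i$ is the set of agents heard by agent $i$, including itself. Put $\mathcal N_{\mathbf s}=\bigcup_{i\in\mathbf s}\mathcal N_i$.

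The *extended system* consists of (1) and the shared sub-states $\dot x_i=\bar v_i$, with $x_i\in\mathbb R^{n_i}$. Agent $i$ sets $u_i$ and $\bar v_i$, and reads $y_i$ and the $x_j$ with $j\in\mathcal N_i$. An *autonomous distributed controller* is a controller (2) for the extended system.

Two versions are considered in [1], according to whether agent $i$ also reads its neighbors' outputs $y_j$. To cover both, let $\mathcal Y_{\mathbf s}=\mathcal N_{\mathbf s}$ if it does and $\mathcal Y_{\mathbf s}=\mathbf s$ if it does not. The *cut condition at $\lambda$* is

$$\sum_{j\in\mathcal N_{\mathbf s}-\mathbf s}n_j\ \ge\ n-\operatorname{rank}\begin{bmatrix}A-\lambda I&B_{\mathbf m-\mathbf s}\\ C_{\mathcal Y_{\mathbf s}}&0\end{bmatrix}\qquad\text{for all }\mathbf s\subset\mathbf m.\tag{13}$$

**Theorem 2.** *Suppose (1) is jointly controllable and jointly observable, $\mathbb N$ is strongly connected, and every $n_i\ge1$. The following are equivalent.*

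1. *Some autonomous distributed controller is stabilizing.*
2. *The cut condition holds at $\lambda=0$.*
3. *Every rate $\alpha>0$ is achieved by some globally Lipschitz autonomous distributed controller.*

*In particular, $n_i=\max\{1,\dim\ker A\}$ suffices, even if measured outputs are not transmitted.*

By comparison, the proof below and F2 show that linear stabilization requires (13) throughout the closed right half-plane. Linear control at every rate requires it for all $\lambda$.

**Example:** Let $\mathbb N$ be the ring $1\to2\to3\to1$. Take $A=\lambda I_n$ and $C_1=B_3=I_n$, with the other $B_i$ and $C_i$ zero. For $\mathbf s=\{3\}$, the cut condition at $\lambda$ reads $n_2\ge n$.

If $\lambda>0$, linear controllers therefore need $n_2\ge n$, whereas Lipschitz controllers achieve any rate with $n_1=n_2=n_3=1$. If $\lambda=0$, every stabilizing autonomous controller needs $n_2\ge n$.

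**Proof of Theorem 2:** The pencil of the extended system is the direct sum of the pencil in (13) and one pencil for each $x_j$. The latter contains the input of $x_j$ if $j\notin\mathbf s$, and its output if $j\in\mathcal N_{\mathbf s}$. At least one of these holds. For every $\lambda$, its rank is $2n_j$ if both hold and $n_j$ otherwise. By F1, $\lambda$ is a fixed eigenvalue of the extended system exactly when (13) fails.

Since every $n_j\ge1$, the transfer graph of the extended system contains $\mathbb N$ and is strongly connected. The inequalities for $\mathbf s=\emptyset$ and $\mathbf s=\mathbf m$ hold by joint controllability and joint observability. So the quotient fixed spectrum is empty, and Theorem 1 gives the equivalence.

Finally, at $\lambda=0$ the right side of (13) is at most $\dim\ker A$. Strong connectivity makes $\mathcal N_{\mathbf s}-\mathbf s$ nonempty for every nonempty proper $\mathbf s$. ∎

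**Remark 2.** Nonlinear feedback does not rescue the example in [1, §IV-B], in which only measured outputs are shared. The rank test fails there at $\lambda=1$ for $\mathbf s=\{2\}$, and no arc of the transfer graph enters this set from outside. Thus $1\in\Lambda_{\rm quot}$, and Theorem 1(a) applies.

## V. Set-Point Control

In the set-point problem of [1, §III], each agent must drive a scalar output $y_i$ to a constant $r_i$ of its own choosing. The solution uses integrators, so one might expect the obstruction at zero to appear. With single-input channels it does not. Write $B=B_{\mathbf m}$ and $C=C_{\mathbf m}$.

**Corollary 1.** *Suppose (1) is jointly controllable and jointly observable, all $u_i$ and $y_i$ are scalar, and $\begin{bmatrix}A&B\\ C&0\end{bmatrix}$ is nonsingular. Let $\alpha>0$.*

*If the transfer graph is strongly connected, there are globally Lipschitz autonomous local controllers, the $i$th reading only $y_i-r_i$, with the following property. For all set-points and initial states, the closed loop converges at rate $\alpha$ to an equilibrium at which every $y_i=r_i$.*

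*If instead $\mathbb N$ is strongly connected, the same is true when each agent also broadcasts one scalar sub-state.*

Thus in the first case no communication network is needed, even if (1) has unstable fixed eigenvalues.

**Proof of Corollary 1:** Following [1], append the integrators $\dot w_i=y_i-r_i$ and regard $w_i$ as the output of channel $i$. With all $r_i=0$, this $(n+m)$-dimensional system is jointly controllable and jointly observable by the Hautus test [1, §III]. It has the same transfer graph as (1). At zero, its pencil for a set $\mathbf s$ has rank

$$|\mathbf s|+\operatorname{rank}\begin{bmatrix}A&B_{\mathbf m-\mathbf s}\\ C&0\end{bmatrix}=n+m,$$

because the columns of a nonsingular matrix are independent. Theorem 1(b) therefore applies in the first case, and Theorem 2 applies with $n_i=1$ in the second.

The set-points enter as constant forcing. By Remark 1 the loop converges at rate $\alpha$ to an equilibrium, where $\dot w_i=0$ and hence $y_i=r_i$. ∎

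## VI. Concluding Remarks

Consider a continuous-time system whose quotient fixed eigenvalues have negative real parts. An unstable fixed eigenvalue away from zero can be overcome by giving up linearity alone. A fixed eigenvalue at zero defeats every continuous, finite-dimensional autonomous controller, although time-varying controllers can overcome it [9].

The controllers constructed here establish what is possible and are not proposed for implementation. Their filters have high order and very large bandwidth, and no useful bound on their sensitivity to measurement noise has been given.

Two questions remain open. The construction needs an unbounded frequency axis, so it does not settle the discrete-time problem. Also, Proposition 1 concerns only real eigenvalues. It would be of interest to know whether piecewise linear controllers can remove every nonreal fixed eigenvalue outside $\Lambda_{\rm quot}$.
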